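# Which Class-Constrained Knapsack Systems Can Pack Every Demand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ knapsacks, where the $j$th has room for $V_j$ unit items of at most $C_j$ different types. We call this system *$M$-universal* if it can hold every collection of $\sum_j V_j$ items of $M$ types. Shachnai and Tamir gave a sufficient condition: the ratios $V_j/C_j$ are all equal, and $\sum_j C_j\ge M+N-1$. We give a necessary and sufficient condition for arbitrary systems. It can be tested in $O(N\log N)$ steps, although packing a single given collection is NP-hard. When the condition holds, the packing can be found in polynomial time. Weaker guarantees are harder to recognize. For every fixed rational $0<c<1$, it is $\Pi_2^p$-complete to decide whether a fraction $c$ of each type can always be packed. For every fixed rational $0.99\le c<1$, it is NP-hard to decide whether a fraction $c$ of all the items can always be packed. As an application to multimedia storage, we show that for any volumes, $M+N-1$ compartments can be distributed so as to form an $M$-universal system.

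**Key Words.** Knapsack, Class constraints, Perfect placement, Fairness, Utilization, Polynomial hierarchy.

## 1. Introduction

**1.1. *Problem Statement.*** In the class-constrained model of Shachnai and Tamir [10], unit-size items of $M$ types are packed into knapsacks $K_1,\dots,K_N$. Knapsack $K_j$ has volume $V_j$ and $C_j$ compartments, both positive integers. It may receive at most $V_j$ items, of at most $C_j$ types. We call the knapsacks a *system*, and write $V=\sum_jV_j$.

A *demand* is a vector $x=(x_1,\dots,x_M)$ of nonnegative integers with sum $V$, where $x_i$ is the size of the set of items of type $i$. A placement is

- *perfect* if it packs all the items;
- *$c$-fair* if it packs at least $cx_i$ items of type $i$, for every $i$;
- *$c$-utilized* if it packs at least $cV$ items.

It is NP-hard to decide whether a given demand has a perfect placement [10]. Yet some systems have a perfect placement for *every* demand with $M$ types. We call them *$M$-universal*, and we ask:

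> *Exactly which systems are $M$-universal, and can they be recognized efficiently?*

We also study the recognition question with "perfect" replaced by "$c$-fair" or "$c$-utilized."

**1.2. *Configuring a Multimedia Storage System.*** In a multimedia-on-demand (MOD) server, $K_j$ is a disk that stores $C_j$ files and sustains $V_j$ streams, and $x_i$ is the number of requests for file $i$. The disks are bought before the popularities of the files are known, and they stay in service while the popularities change. On an $M$-universal system, rearranging the files always suffices to serve a full load. Thus the largest $M$ for which a system is $M$-universal is the largest catalog it can offer without any assumption on popularity.

**1.3. *Related Work.*** The closest work is [10]. It shows that a system is $M$-universal if $C_j\ge V_j$ for all $j$, or if $\sum_jC_j\ge M+N-1$ and all the *capacity ratios* $V_j/C_j$ are equal. With this many compartments, and ratios that differ by a factor of at most $\alpha$, it guarantees a $(1/\alpha)$-utilized placement. Our algorithm is built from the two filling procedures of [10]. What we add is a rule for choosing the next knapsack, and an invariant that is also necessary for universality.

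Golubchik et al. [8] studied systems with equal ratios and only $\sum_jC_j\ge M$ compartments. They proved the tight utilization guarantee $1-1/(1+\sqrt k)^2$, where $k=\min_jC_j$. Other work gives approximation schemes or resource augmentation results for a given demand [2], [6], [11]. We know of no earlier characterization of universal systems with arbitrary volumes and numbers of compartments.

The case where all $C_j=1$ is known in the language of integer partitions. For $M=2$ it is Brown's criterion for complete sequences [4]. For general $M$, the results of Jones and Carlsson [9] give the criterion $V_j\le\lceil (V_1+\dots+V_j)/M\rceil$ for all $j$, with the volumes in nondecreasing order. Their necessity argument, like ours, uses demands with one dominant set.

With divisible items, universality is the simplex case of a problem of Blagojević, Frick, and Ziegler [3, Problem 3] on weighted barycenters in polytopes. Dobbins and Frick [5] settled that problem for equal weights and obtained partial results for unequal weights. We return to this in the Appendix.

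**1.4. *Our Results.***

- A system is $M$-universal if and only if, for every integer $1\le t<\max_jV_j/C_j$,
$$\sum_{j:\,V_j\le tC_j}\frac{V_j}{t}+\sum_{j:\,V_j>tC_j}(C_j-1)\ \ge\ M-1 .$$
This can be tested in $O(N\log N)$ steps. On an $M$-universal system, a perfect placement of any demand can be found in polynomial time.
- If we ask only about demands whose sets have size at most a given bound, the question becomes $\Pi_2^p$-complete, even when all $C_j=1$.
- Deciding whether every demand has a $c$-fair placement is $\Pi_2^p$-complete for each fixed rational $0<c<1$. For $c$-utilized placements it is NP-hard for each fixed rational $0.99\le c<1$.
- For any volumes, a greedy distribution of $M+N-1$ compartments gives an $M$-universal system. This raises the $1/\alpha$ guarantee of [10, Corollary 5.1] to $1$.

Section 2 contains notation and an example. We prove the characterization in Section 3 and the hardness results in Section 4. Section 5 treats MOD systems, and Section 6 lists open problems.

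## 2. Preliminaries

Let $r_j=V_j/C_j$ and $r_{\max}=\max_jr_j$. Since a demand has exactly $V$ items, the number of unpacked items always equals the unused volume. In particular, a placement is perfect if and only if all the knapsacks are full. Running times count arithmetic operations and comparisons.

**2.1. *Heavy and Light Knapsacks.***

DEFINITION 2.1. For $t>0$, the knapsack $K_j$ is *heavy at $t$* if $r_j>t$, and *light at $t$* otherwise. Let $H_t$ be the set of indices of the heavy knapsacks, and let
$$F(t)=\sum_{j\notin H_t}\frac{V_j}{t}+\sum_{j\in H_t}(C_j-1).$$

A heavy knapsack cannot be filled from sets of size at most $t$. It must give a compartment to a larger set, which leaves it at most $C_j-1$ compartments for sets of size $t$.

**2.2. *An Example.*** Take $M=4$ and three knapsacks with volumes $4,12,12$ and two compartments each. There are $M+N-1$ compartments. Both the even demand $(7,7,7,7)$ and the skewed demand $(1,1,1,25)$ have perfect placements.

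The intermediate demand $(5,5,5,13)$ has none. To be full, each knapsack of volume 12 must use the last set, so it takes at most 5 items from the other sets. Hence at most 14 of those 15 items are packed. In our notation, $F(5)=14/5<3$. By Theorem 3.1 below, raising the first volume to 5 makes the system 4-universal.

## 3. Characterizing the Universal Systems

We show that the counting argument of Section 2.2 captures the only obstacle to universality.

THEOREM 3.1. *A system is $M$-universal if and only if*
$$F(t)\ge M-1\quad\text{for every integer } t \text{ with } 1\le t<r_{\max}.\tag{1}$$
*If* (1) *holds, a perfect placement of any demand can be found in $O(M\log M+N(M+N))$ steps.*

The theorem follows from Lemmas 3.2 and 3.3.

**3.1. *The Condition Is Necessary.***

LEMMA 3.2. *Every $M$-universal system satisfies* (1).

PROOF. Let $1\le t<r_{\max}$ be an integer, so that some knapsack is heavy at $t$. If $V\le Mt$, there is a demand with all $x_i\le t$, and it cannot fill this knapsack. Hence $V>Mt$.

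Consider a perfect placement of the demand $(t,\dots,t,V-(M-1)t)$. Each heavy knapsack $K_j$ contains an item of the last type, so it holds at most $(C_j-1)t$ items of the other types. Each light knapsack $K_j$ holds at most $V_j$ such items. Summing gives $(M-1)t\le tF(t)$. □

If $M\le V$, both demands in this proof can be chosen without empty sets. Thus, for $M\le V$, Theorem 3.1 also holds when all sets are required to be nonempty.

**3.2. *The Condition Is Sufficient.*** Our algorithm keeps the sizes of the remaining sets in a sorted list $x_1\le\dots\le x_M$, which may contain zeros. In this subsection $M$, $V$, $F$, and $r_{\max}$ refer to the current list and the knapsacks not yet filled. The sum of the list always equals $V$.

Let $P(k)=x_1+\dots+x_{\min(k,M)}$, with $P(0)=0$. Since the list is sorted,
$$P(k)+P(l)\le P(k+l)\qquad\text{whenever }k+l\le M.\tag{2}$$

DEFINITION 3.1. The knapsack $K_j$ is *eligible* if $P(C_j-1)<V_j$.

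An eligible knapsack has $C_j\le M$, because $P(M)=V\ge V_j$. We use the following versions of the procedures of [10].

MOVING-WINDOW. Given an eligible $K_j$, find the least $i\le M-C_j+1$ such that
$$x_i+\dots+x_{i+C_j-1}\ge V_j .$$
The first $C_j-1$ sets of this window contain fewer than $V_j$ items. For $i=1$ this is eligibility, and for $i>1$ it follows from the minimality of $i$. Pack these $C_j-1$ sets into $K_j$ and delete them from the list. Fill the rest of $K_j$ from the last set of the window. Keep the remainder of that set in the list, even if it is empty.

GREEDY-FILLING. Arrange the remaining items in a row, set after set. Cut the row into consecutive blocks, one of length $V_j$ for each remaining $K_j$, and pack each block into its knapsack.

THE ALGORITHM $\mathcal A$.

1. While some remaining knapsack is eligible, choose an eligible knapsack with the largest capacity ratio, and fill it by the moving-window procedure.
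2. Fill the remaining knapsacks, if any, by the greedy-filling procedure.

LEMMA 3.3. *If* (1) *holds, then $\mathcal A$ finds a perfect placement of any demand in $O(M\log M+N(M+N))$ steps.*

PROOF. We show that (1) guarantees a window, that each iteration preserves (1), and that Step 2 is legal.

CLAIM 3.4. *If* (1) *holds and $K_j$ is eligible, then the $C_j$ largest sets contain at least $V_j$ items.*

PROOF. Suppose not. Since $V\ge V_j$, some item lies outside these sets. Hence $C_j<M$, and $t=x_{M-C_j}$ is positive. Each of the $C_j$ largest sets has size at least $t$, so $tC_j<V_j$. Thus $K_j$ is heavy at $t$, and $t<r_{\max}$.

Each of the other sets has size at most $t$, so $V-V_j<(M-C_j)t$. Every knapsack $K_k$, heavy or light, contributes at most $V_k/t$ to $F(t)$. Therefore
$$F(t)\le (C_j-1)+\frac{V-V_j}{t}<M-1,$$
contradicting (1). □

CLAIM 3.5. *If* (1) *holds before an iteration of Step 1 and some knapsack remains after it, then* (1) *holds after it.*

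PROOF. Let $K_j$ be the knapsack filled, and use primes for values after the iteration. Then $M'=M-C_j+1$. Fix an integer $1\le t<r'_{\max}\le r_{\max}$. We must show that $F'(t)\ge M-C_j$.

If $K_j$ is heavy at $t$, then $F'(t)=F(t)-(C_j-1)\ge M-C_j$.

If $K_j$ is light at $t$, then $F'(t)=F(t)-V_j/t\ge F(t)-C_j$. It therefore suffices to prove the stronger inequality $F(t)\ge M$. Let
$$h=\sum_{k\in H_t}(C_k-1).$$
Since $F(t)\ge h$, we may assume that $h<M$. The set $H_t$ is nonempty, and each $k\in H_t$ has $r_k>t\ge r_j$. By the choice of $K_j$, none of these knapsacks was eligible. Using (2),
$$th<\sum_{k\in H_t}V_k\le\sum_{k\in H_t}P(C_k-1)\le P(h).$$
It follows that $h\ge1$ and $x_h>t$. It also follows that the light knapsacks have total volume at least
$$V-P(h)=x_{h+1}+\dots+x_M\ge (M-h)t .$$
Hence $F(t)\ge (M-h)+h=M$. □

CLAIM 3.6. *If no knapsack is eligible, then greedy-filling places at most $C_j$ types in each $K_j$.*

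PROOF. Suppose that the block of $K_j$ meets at least $C_j+1$ sets. Then it contains $C_j-1$ entire sets and some further items. Thus $V_j>P(C_j-1)$, so $K_j$ is eligible. □

By the three claims, $\mathcal A$ fills every knapsack legally, so its placement is perfect. After the initial sorting, an iteration takes $O(M+N)$ steps to compute $P$, choose the knapsack, find the window, and reinsert the remainder. Step 2 takes $O(M+N)$ steps, as it needs only the endpoints of the sets and the blocks. □

**3.3. *Testing Universality.***

COROLLARY 3.7. *If $r_{\max}\le1$, the system is $M$-universal for all $M$. Otherwise it is $M$-universal exactly when*
$$M\le 1+\min_{j:\,r_j>1}\big\lfloor F(\lceil r_j\rceil-1)\big\rfloor .$$
*This bound can be computed in $O(N\log N)$ steps.*

PROOF. If $r_{\max}\le1$, then (1) is vacuous. Otherwise, take an integer $1\le t<r_{\max}$. Let $r_j$ be the least ratio exceeding $t$, and put $t'=\lceil r_j\rceil-1$. Then $t\le t'<r_j$, so $H_{t'}=H_t$ and $F(t')\le F(t)$. Hence only the listed values need to be tested. After sorting the ratios, we evaluate $F$ at all of them using prefix sums. □

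COROLLARY 3.8. *Suppose that $\sum_jC_j\ge M+N-1$, and that for some $r>0$ we have $r(C_j-1)\le V_j\le rC_j$ for all $j$. Then the system is $M$-universal.*

PROOF. For $t<r_{\max}\le r$, every $K_j$ contributes at least $C_j-1$ to $F(t)$. □

The case $V_j=rC_j$ is Theorem 3.2 of [10]. Universal systems can be much further from uniform than Corollary 3.8 allows. For a positive integer $L$, take $V_j=jL$, $C_j=2$, and $M=N+1$, so that there are exactly $M+N-1$ compartments. If $i<N$ knapsacks are light at $t$, then $t<(i+1)L/2$, and
$$F(t)=\frac{i(i+1)L}{2t}+N-i\ge N .$$
This system is therefore $M$-universal, whereas the guarantee $1/\alpha$ of [10, Theorem 3.8] equals $1/N$.

## 4. Hardness of Weaker Guarantees

In this section all numbers are written in unary, so the hardness results hold in the strong sense. Each problem asks whether for every demand there is a suitable placement, so each belongs to $\Pi_2^p$.

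**4.1. *Demands with Bounded Sets.*** Call a demand *$B$-bounded* if $x_i\le B$ for all $i$.

THEOREM 4.1. *Given a system and integers $m$ and $B$, it is $\Pi_2^p$-complete to decide whether every $B$-bounded demand with $m$ types has a perfect placement. This holds even if all $C_j=1$ and the total volume is $mB-s$, where $1\le s\le m<B$.*

PROOF. We reduce from deciding the truth of a formula
$$\Phi=\forall\xi_1\cdots\forall\xi_n\,\exists\xi_{n+1}\cdots\exists\xi_q\ \varphi,$$
where $\varphi$ is in 3-CNF and has $p$ clauses. This problem is $\Pi_2^p$-complete [12]. Let $s=(n+1)(n+2)/2$. We encode the universal variables by an integer partition of $s$, which will be formed by the positive differences $B-x_i$. The reduction has three stages.

*Stage 1: Paths.* We build an acyclic multigraph in which each node $v$ has a height $h(v)\in\{0,\dots,s\}$ and some arcs have labels. The *rise* of an arc $(u,v)$ is $h(v)-h(u)$.

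There are nodes $(i,a)$ of height $a$, for $0\le i\le q$ and $0\le a\le s$. There are also nodes $w_1,\dots,w_p$ of height $s$, and we write $w_0=(q,s)$. The source is $\sigma=(0,0)$ and the sink is $\tau=w_p$. A *route* is a path whose inner nodes are new. We add the following whenever both ends exist.

- (a) For each $a$ and each $i>n$, add an unlabeled arc from $(0,a)$ to $(0,a+i)$. For each $a$ and each $1\le i\le n$, add a route from $(0,a)$ to $(0,a+2i)$ made of two unlabeled arcs of rise $i$.
- (b) For each $a$, each variable $\xi_i$, and each truth value, add a route from $(i-1,a)$ to $(i,a')$. Here $a'=a+i$ if $i\le n$ and the value is true, and $a'=a$ otherwise. The first arc is unlabeled and has rise $a'-a$. It is followed by one arc of rise 0 for each literal occurrence in $\varphi$ that this value makes false, labeled by that occurrence.
- (c) For each literal occurrence in the $l$th clause, add an arc from $w_{l-1}$ to $w_l$ labeled by that occurrence.

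A path from $\sigma$ to $\tau$ is *valid* if it repeats no label. Its *profile* is the multiset of its positive rises, which is a partition of $s$.

CLAIM 4.2. *$\Phi$ is true if and only if every partition of $s$ is the profile of a valid path.*

PROOF. A path from $\sigma$ to $\tau$ chooses a truth assignment in (b) and an occurrence from each clause in (c). It is valid exactly when all the chosen occurrences are true. For $i\le n$, it sets $\xi_i$ to true exactly when $i$ appears an odd number of times in its profile.

Suppose that $\Phi$ is true, and take a partition of $s$. Set $\xi_1,\dots,\xi_n$ according to these parities, and extend to a satisfying assignment. Put aside one part $i$ for each true $\xi_i$ with $i\le n$. Traverse the other parts using (a). Then follow the assignment in (b), which leads to $(q,s)$, and choose true occurrences in (c). This is a valid path with the given profile.

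Conversely, let $T\subseteq\{1,\dots,n\}$. Consider the partition whose parts are the elements of $T$ and the number $s-\sum_{i\in T}i>n$. A valid path with this profile gives a satisfying assignment whose true universal variables are those indexed by $T$. □

*Stage 2: Triples.* Let the graph have $\nu+1$ nodes, adding isolated nodes if needed so that $\nu$ is at least the number of labels. Add an unlabeled loop at every node except $\sigma$ and $\tau$. Take three disjoint sets of size $\nu$:

- a copy $X$ of the nodes other than $\tau$;
- a copy $Y$ of the nodes other than $\sigma$;
- a set $Z$ containing all the labels.

An arc $(u,v)$ with label $z$ gives the triple $(u,v,z)\in X\times Y\times Z$. An unlabeled arc or loop $(u,v)$ gives the triples $(u,v,z)$ for all $z\in Z$. A triple inherits the rise of its arc.

A *matching* is a set of triples that covers each element exactly once. The graph has no cycles other than loops, so a matching consists of a path from $\sigma$ to $\tau$ and loops at all other nodes. The path is valid because the third coordinates are distinct. Conversely, a valid path extends to a matching: add the loops, and give the unused elements of $Z$ to the unlabeled arcs and loops. Thus the multisets of positive rises of matchings are exactly the profiles of valid paths.

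Let $m$ be the number of triples. Every element lies in some triple, so $m\ge\nu\ge s$.

*Stage 3: Volumes.* We adapt the reduction of Garey and Johnson [7] from 3-dimensional matching to 4-partition, adding a digit that records the heights. Number the elements of each of $X,Y,Z$ from 1 to $\nu$, and write $\iota(e)$ for the number of $e$. Let $R=30m^2$ and $B=R^5+R^6+R^7+R^8$.

Create one knapsack for each triple. For each element, create as many knapsacks as there are triples containing it, and call one of them *principal*. All $4m$ knapsacks have one compartment, and their volumes are as follows.

| Knapsack of | Volume | Added if principal |
|---|---|---|
| $u\in X$ | $R^5+\iota(u)R^2$ | $R+h(u)$ |
| $v\in Y$ | $R^6+\iota(v)R^3$ | $R-h(v)$ |
| $z\in Z$ | $R^7+\iota(z)R^4$ | $-2R$ |
| triple $(u,v,z)$ | $R^8-\iota(u)R^2-\iota(v)R^3-\iota(z)R^4$ | |

The volumes are positive and polynomially bounded. Their sum is $mB+h(\sigma)-h(\tau)=mB-s$. Hence the $B$-bounded demands are the vectors $(B-\delta_1,\dots,B-\delta_m)$ with integers $\delta_i\ge0$ summing to $s$. Since $s\le m<B$, the positive $\delta_i$ can form any partition of $s$.

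CLAIM 4.3. *Such a demand has a perfect placement if and only if its positive $\delta_i$ are, as a multiset, the positive rises of a matching.*

PROOF. A perfect placement splits the knapsacks into $m$ groups, of volumes $B-\delta_i$. Regard each volume as the polynomial in $R$ given in the table. The absolute values of all the coefficients of all the volumes sum to at most $4m(3\nu+s+3)\le28m^2<R-s$. So the equation for each group must hold coefficient by coefficient.

By the coefficients of $R^5,\dots,R^8$, a group has one knapsack from each row of the table. By those of $R^2,R^3,R^4$, these belong to a triple and its three elements. By the coefficient of $R$, either all three element knapsacks are principal or none is. By the constant term, $\delta_i$ is the rise of the triple in the first case, and 0 in the second. Each element has exactly one principal knapsack, so the triples of the first kind form a matching.

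Conversely, given a matching, group each of its triples with the principal knapsacks of its elements. Group every other triple with nonprincipal knapsacks of its elements. These $m$ groups have the required volumes. □

Claims 4.2 and 4.3 prove the theorem. □

**4.2. *Guaranteed Fairness.*** We now return to unrestricted demands. One additional knapsack will take over the role of the bound $B$.

THEOREM 4.4. *Fix a rational $0<c<1$. Given a system and $M$, it is $\Pi_2^p$-complete to decide whether every demand with $M$ types has a $c$-fair placement. This holds even if all the knapsacks but one have a single compartment.*

PROOF. Write $c=a/b$ with positive integers $a<b$. Take an instance from Theorem 4.1, with total volume $W=mB-s$. That construction also works with any larger $R$, so we may assume $B>2b$. Let
$$k=mB,\qquad M=m+k,\qquad D=kB+W,\qquad V=b(D-M)+M .$$
Multiply the volumes of the given knapsacks by $a$, and add a knapsack $K_0$ with $k$ compartments and volume $V_0=V-aW$. We have $W<k\le M$ and $D=MB-s\ge M(B-1)\ge2bM$. Hence
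$$V_0-aD=(b-a)D-(b-1)M-aW\ge D-2bM\ge0.\tag{3}$$

Suppose first that every $B$-bounded demand of the given instance has a perfect placement. Let $x_1\le\dots\le x_M$ be a demand for the new system, and put $y_i=\lceil x_i/b\rceil$. Summing the inequalities $x_i\ge b(y_i-1)+1$ gives $\sum_iy_i\le D$. Since $\lceil cx_i\rceil\le ay_i$, it suffices to reserve volume $ay_i$ for each type $i$. By (3), $K_0$ can do this for the $k$ largest sets.

For the other sets, note that $y_m\le B$, since otherwise $\sum_iy_i\ge(k+1)(B+1)>D$. Also, $y_1+\dots+y_m\le W$. Indeed, if $y_m=B$ this sum is at most $D-kB=W$, and if $y_m<B$ it is at most $mB-m\le W$. So $(y_1,\dots,y_m)$ can be increased to a $B$-bounded demand of the given instance. A perfect placement of that demand, scaled by $a$, reserves the required volumes.

Suppose next that some $B$-bounded demand $\hat x$ has no perfect placement. Append $k$ entries equal to $B$ to $\hat x$, and call the result $y$. Its entries are positive and sum to $D$. Hence $x_i=b(y_i-1)+1$ defines a demand for the new system.

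In a $c$-fair placement of $x$, at least $m$ types are absent from $K_0$. These types use disjoint groups of the given knapsacks. The original volume of the group of type $i$ is an integer that is at least $cx_i/a=x_i/b$, so it is at least $y_i$. The entries of $\hat x$ are the $m$ smallest entries of $y$. Thus, after reordering, we obtain disjoint groups with original volumes at least $\hat x_1,\dots,\hat x_m$. They give a perfect placement of $\hat x$, a contradiction. □

Consequently, unless $\Pi_2^p=\mathrm{NP}$, no list of test demands computable in polynomial time can determine whether a system guarantees $c$-fairness. Such a list would put the problem in NP.

**4.3. *Guaranteed Utilization.***

THEOREM 4.5. *Fix a rational $0.99\le c<1$. Given a system and $M$, it is NP-hard to decide whether every demand with $M$ types has a $c$-utilized placement.*

PROOF. We reduce from 3-partition, which is strongly NP-hard [7]. The input consists of positive integers $w_1,\dots,w_{3n}$ with sum $nB$, to be split into $n$ triples of sum $B$. Replacing $w_l$ by $10(w_l+3B)$ and $B$ by $100B$, we may assume that $B=10\beta$ for an integer $\beta$, and that all $w_l>3\beta$.

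Write $1-c=a/b$ with positive integers $a,b$, and let
$$p=30an,\qquad m=p+n,\qquad M=9bn,\qquad k=M-m .$$
Then $m\le31p/30$, $M\ge30p$, and $k\ge28p$. The system consists of:

- $3n$ knapsacks of volumes $w_1,\dots,w_{3n}$, with one compartment each;
- $p$ *blockers* of volume $7\beta$, with one compartment each;
- a knapsack $K_0$ of volume $kB+3\beta p$, with $k$ compartments.

Thus $V=MB$, and a placement is $c$-utilized exactly when it leaves at most $(1-c)V=3\beta p$ items unpacked.

Suppose that $(B,\dots,B)$ has a $c$-utilized placement. At least $3\beta p$ of the volume of $K_0$ is unused. So $K_0$ must hold $k$ entire sets, and all other knapsacks must be full. A set that fills a blocker can fill no other knapsack. This leaves $n$ sets to fill the knapsacks of volumes $w_l$, at most three each, which gives a 3-partition.

Conversely, suppose that a 3-partition exists, and let $x_1\le\dots\le x_M$ be a demand. Assign the sets $1,\dots,p$ to distinct blockers, and the sets $p+1,\dots,m$ to distinct triples of the 3-partition. Call the other $k$ sets *large*. Mark every blocker whose set has size at most $2\beta$. Among the $g$ blockers whose sets have size in $(2\beta,5\beta]$, mark any $\lfloor g/2\rfloor$. Now pack as follows.

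1. Into each triple and each unmarked blocker, pack as much of its assigned set as fits.
2. Fill each marked blocker from a large set. This is possible because the large sets contain at least $kB$ items, so $\sum_{i>m}\lfloor x_i/(7\beta)\rfloor\ge 10k/7-k\ge p$.
3. Pack as many of the remaining items of the large sets as possible into $K_0$.

If $K_0$ is full, the unused volume is at most
$$nB+5\beta\lceil g/2\rceil+2\beta(p-g)\le 10\beta n+2.5\beta(p+1)\le3\beta p .$$

Otherwise the large sets are packed completely, and we count the unpacked items. Write $z^+=\max(z,0)$, and let
$$S=\sum_{i\le p}(B-x_i)^+,\qquad E=\sum_{i\le m}(x_i-B)^+ .$$
A set assigned to a triple loses $(x_i-B)^+$ items. A set of size above $5\beta$ assigned to a blocker loses
$$(x_i-7\beta)^+\le3\beta+(x_i-B)^+-(B-x_i)^+/20$$
items. The other sets assigned to blockers lose at most $2.5\beta$ items on average, and for each of them $2.5\beta\le3\beta-(B-x_i)^+/20$. The total loss is therefore at most $3\beta p+E-S/20$.

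It remains to show that $E\le S/20$. We may assume $E>0$, so that $x_m>B$. Let
$$T=\sum_{i\le M}(x_i-B)^+=\sum_{i\le m}(B-x_i)^+,$$
where the equality holds because the sets have average size $B$. Since the demand is sorted, $E\le(m/M)T$ and $S\ge(p/m)T$. Hence $E\le \frac{m^2}{pM}S\le S/20$. □

## 5. Application to MOD Systems

**5.1. *Distributing the Storage.*** Section 5.1 of [10] considers disk arrays with fixed load capacities, among which storage units can be distributed freely. It makes the capacity ratios as uniform as possible and obtains a $(1/\alpha)$-utilized assignment. The next theorem shows that no load needs to be lost.

THEOREM 5.1. *Adding one compartment to a knapsack of largest capacity ratio turns an $M$-universal system into an $(M+1)$-universal system. Hence, for any volumes, $M+N-1$ compartments can be distributed so that the system is $M$-universal. If all $V_j\ge M$, fewer compartments do not suffice.*

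PROOF. Let $K_j$ receive the compartment, and let $t\ge1$ be an integer below the new largest ratio. Before the change, $K_j$ was heavy at $t$ and contributed $C_j-1$ to $F(t)$. Afterwards it contributes either $C_j$ or $V_j/t>C_j$, where $C_j$ is the old value. So $F(t)$ grows by at least 1, and Theorem 3.1 applies.

The system with all $C_j=1$ is 1-universal, so $M-1$ such steps prove the second statement.

For the last statement, consider an $M$-universal system with all $V_j\ge M$. If some $C_j\ge V_j$, there are at least $M+N-1$ compartments. Otherwise all the knapsacks are heavy at $t=1$, and (1) gives $\sum_j(C_j-1)\ge M-1$. □

This distribution rule is Adams's method of apportionment [1]. As the catalog grows, it adds one storage unit per file and never moves a unit between arrays.

**5.2. *Keeping All Disks Busy.*** For an arbitrary system, we can also determine exactly how many requests guarantee that its entire load capacity can be used.

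THEOREM 5.2. *Let $\Delta$ be the maximum of $0$ and the numbers $t(M-1-F(t))$, over the integers $1\le t<r_{\max}$. Let $D\ge V$ be an integer. All the knapsacks can be filled from every collection of $D$ items of $M$ types if and only if $D\ge V+\Delta$.*

PROOF. For $D=V$ this is Theorem 3.1. For $D>V$, add a knapsack with volume $D-V$ and $D-V$ compartments. It can hold any $D-V$ items, so the stated property is equivalent to $M$-universality of the enlarged system. The new knapsack is light at every $t\ge1$. It leaves the range of $t$ in (1) unchanged, and adds $(D-V)/t$ to $F(t)$. The result follows from Theorem 3.1. □

## 6. Discussion

Whether a system can pack every demand is decided by at most $N$ explicit inequalities. Whether it can always pack half of each set is $\Pi_2^p$-complete. Several questions remain.

- For utilization we proved only NP-hardness, and only for $0.99\le c<1$. Is the problem $\Pi_2^p$-complete? Does it become easy for small $c$?
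- Is there a polynomial time approximation scheme for the fairness, or the utilization, that a given system guarantees over all demands?
- Theorem 5.1 gives one way to upgrade an existing system. Can the minimum number of additional compartments needed for $M$-universality be computed in polynomial time?

## Appendix. Divisible Items

Let the volumes be positive reals, and let the set sizes and the packed amounts be nonnegative reals. The proofs of Lemmas 3.2 and 3.3 apply unchanged when $t$ ranges over all reals in $(0,r_{\max})$. In greedy-filling, the sets and blocks become intervals. Thus the system is $M$-universal if and only if $F(t)\ge M-1$ throughout this range.

Now take $M=d+1$, $V_j=\lambda_j$, and $C_j=k_j+1$, where $\sum_j\lambda_j=1$. A demand is a point of the standard $d$-simplex. The content of a full knapsack $K_j$, divided by $\lambda_j$, is a point in a face of dimension at most $k_j$. This gives the following.

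THEOREM A.1. *Let $\lambda_1,\dots,\lambda_N>0$ have sum $1$, and let $k_1,\dots,k_N\ge0$ be integers. Every point of a $d$-simplex can be written as $\sum_j\lambda_jp_j$, with $p_j$ in a face of dimension at most $k_j$, if and only if*
$$\sum_{j:\,\lambda_j\le t(k_j+1)}\frac{\lambda_j}{t}+\sum_{j:\,\lambda_j>t(k_j+1)}k_j\ \ge\ d\qquad\text{for all } 0<t<\max_j\frac{\lambda_j}{k_j+1}.$$

For example, let all $k_j=k\ge1$, let $d=Nk$, and let $\lambda_1\le\dots\le\lambda_N$. When exactly $i$ knapsacks are light, the inequality reads $\lambda_1+\dots+\lambda_i\ge ikt$. Letting $t$ increase to $\lambda_{i+1}/(k+1)$, the condition becomes
$$\lambda_{i+1}\le\Big(1+\frac1k\Big)\frac{\lambda_1+\dots+\lambda_i}{i},\qquad 1\le i<N .$$
(If $\lambda_{i+1}=\lambda_i$, this inequality is trivial for $i=1$, and otherwise follows from the preceding one.)

The inequality for $i=N-1$ is the necessary condition $\lambda_N\le(k+1)/(Nk+1)$ of Dobbins and Frick [5, Theorem 3.3]. The others are further necessary conditions for the weights to work in every $Nk$-polytope, and together they are sufficient for the simplex. We do not settle the problem of [3] for general polytopes.
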